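# THE CRITICAL VALUE THAT MAKES STUDENT'S AND HOTELLING'S REGIONS VALID FOR EVERY DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations from an arbitrary distribution on $R^d$, Student's interval and Hotelling's ellipsoid have no guaranteed coverage for the mean. Following Bickel and Lehmann, we leave the location parameter free, and we allow it to depend on the sample size and the level. We ask for the smallest critical value $c$ of the squared self-normalized statistic that gives coverage $1-\delta$ under every distribution. As $d/\delta\to\infty$ with $\delta\le\frac12$, this value is $(1+o(1))\kappa_d\log(d/\delta)$, where $\kappa_d>d$ solves $\kappa\log(\kappa/d)-\kappa+d=1$. Explicit affine equivariant parameters attain it to this accuracy. On the line, where $\kappa_1=e$, we construct a parameter that also respects stochastic order and is missed with probability at most $4e^{-c/e}$. No weighted average of quantiles, and so no trimmed expectation, attains the constant $e$.

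*Key words and phrases.* Measures of location, self-normalized sums, Hotelling's statistic, distribution-free confidence sets, M-functionals.

## 1. Conditions for a confidence statement

Two classical results describe how Student's interval behaves when the shape of the population is unknown. Efron (1969) showed that under symmetry alone it remains a nearly valid interval for the center. Eaton and Efron (1970) and Pinelis (1994) treated Hotelling's ellipsoid in the same way. Bahadur and Savage (1956), on the other hand, showed that without restrictions on the population there is no useful confidence interval for the mean.

Bickel and Lehmann (1975) argued that an asymmetric distribution has many legitimate centers. They called a functional $\mu$ a *measure of location* if

(i) $\mu(X)\le\mu(Y)$ when $X$ is stochastically smaller than $Y$;

(ii) $\mu(aX+b)=a\mu(X)+b$ for $a>0$;

(iii) $\mu(-X)=-\mu(X)$.

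They proposed choosing a robust measure that can be estimated well under every distribution, and a comparison of asymptotic variances led them to the trimmed expectations. Here we apply the same freedom of choice to confidence statements in finite samples. We keep the classical region and determine how large it must be to cover *some* parameter, whatever the distribution.

Let $X_1,\dots,X_n$ be independent with common distribution $F$ on $R^d$. Put $q(u)=2u-u^2$ and, with $0/0=0$,

$$T^2(\theta)=\sup_{v}\frac{\big[\sum v'(X_i-\theta)\big]^2}{\sum [v'(X_i-\theta)]^2}=\sup_{v}\sum_{i=1}^n q\big(v'(X_i-\theta)\big).\tag{1.1}$$

The two forms agree, as is seen by maximizing over the length of $v$. If $S$ is the sample covariance matrix and $c<n$, the set $\{\theta:T^2(\theta)\le c\}$ is Hotelling's ellipsoid

$$n(\bar X-\theta)'S^{-1}(\bar X-\theta)\le c\,(n-1)/(n-c),$$

which is degenerate when $S$ is singular. For $d=1$ it is Student's interval. For $c\ge n$ it is the whole space.

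Call $c$ *valid* for $(d,\delta)$ if for every $n$ and every $F$ there is a point $\theta$ with $P[T^2(\theta)>c]\le\delta$. Let $c^*(d,\delta)$ be the infimum of the valid values. Define $\kappa_d$ as the root greater than $d$ of

$$\kappa\log(\kappa/d)-\kappa+d=1.\tag{1.2}$$

**THEOREM 1.** *As $d/\delta\to\infty$ with $0<\delta\le\frac12$,*

$$c^*(d,\delta)=(1+o(1))\,\kappa_d\log(d/\delta).\tag{1.3}$$

*For fixed $d$ and $\delta\to0$, more precisely,*

$$c^*(d,\delta)=\kappa_d\log(1/\delta)+O(\log\log(1/\delta)).\tag{1.4}$$

*The upper bounds are attained by the affine equivariant functionals of Section 3, which depend on $n$, $d$ and $\delta$. The lower bounds hold even if validity is required only for large $n$.*

On the line, the optimal constant is compatible with all three conditions of Bickel and Lehmann, and the bound is explicit.

**THEOREM 2.** *Let $d=1$, $0<c<n$ and $\alpha=c/(en)$. The functional $\mu_\alpha$ of Section 3 is defined for all $F$ and satisfies* (i)–(iii). *If $\alpha\le\frac15$ it is weakly continuous at every $F$. For every $F$,*

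$$P\big[T^2(\mu_\alpha(F))>c\big]\le4e^{-c/e}.\tag{1.5}$$

The corresponding classical bound under symmetry is $2e^{-c/2}$. At high confidence and for $n$ large compared with $c$, dropping symmetry therefore lengthens Student's interval by the factor $(e/2)^{1/2}\approx1.17$.

The parameter has to depend on $n$. A fixed parameter covered for all $n$ would equal the mean of every bounded distribution, and this is excluded by the Bahadur–Savage argument. By equivariance, our parameters equal the center of symmetry when there is one. When $F$ has finite variance they lie within $O(n^{-1/2})$ of the mean, since the region shrinks to the mean at that rate.

Earlier results on (1.1) without symmetry restrict $F$ or have constants that depend on it. Giné, Götze and Mason (1997) and Wang and Zhou (2026) identify the distributions for which the normal-theory limit holds. Jing, Shao and Wang (2003) and Bertail, Gautherat and Harari-Kermadec (2008) give tail bounds involving moment ratios. The bounds of Pinelis (2006) involve the pattern of asymmetry of $F$. Recent finite-sample work by Derumigny, Girard and Guyonvarch (2025) and Hammouda, Minsker and Ndaoud (2026) concerns the mean, and so remains subject to the Bahadur–Savage obstruction.

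## 2. Some examples

**(a) Rare values.** Let $F$ put mass $r/n$ on each of the $d$ coordinate unit vectors and the rest on the origin. The numbers $N_1,\dots,N_d$ of observations at the unit vectors tend, as $n\to\infty$, to independent Poisson variables with mean $r$.

Consider any $\theta$. If $\theta_l\ne0$ and $N_l=0$, a suitable $v$ along the $l$th axis gives $T^2(\theta)=n$. Taking for $v$ the indicator vector of $\{l:\theta_l=0\}$ gives $T^2(\theta)\ge\sum_{\theta_l=0}N_l$. Now $\theta$ has either at least $j$ nonzero coordinates or at least $d-j+1$ zero ones. Write $\Pi_a$ for a Poisson variable with mean $a$. If $c$ is valid for large $n$, it follows that for all $r>0$ and $1\le j\le d$,

$$\min\big\{1-(1-e^{-r})^j,\ P[\Pi_{(d-j+1)r}>c]\big\}\le\delta.\tag{2.1}$$

For fixed $d$, take $j=1$ and $e^{-r}=2\delta$, so that $P[\Pi_{dr}>c]\le\frac12e^{-r}$. Let $I(\kappa)$ be the left side of (1.2). By Stirling's formula,

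$$P[\Pi_{dr}=k]=\exp\{-rI(k/r)+O(\log r)\},\qquad dr\le k\le\kappa_dr.$$

Since $I(\kappa_d)=1$ and $I'(\kappa_d)>0$, we obtain

$$c\ge\kappa_d\log(1/\delta)-O(\log\log(1/\delta)).\tag{2.2}$$

For $d\to\infty$, fix $0<\varepsilon<1$ and take $j=\lceil\varepsilon d\rceil$ and $e^{-r}=2\delta/j$. The first entry in (2.1) is at least $1-e^{-2\delta}>\delta$, so the second is at most $\frac12$. Chebyshev's inequality gives $c\ge(1-\varepsilon-o(1))dr$. Since $\varepsilon$ is arbitrary and $\kappa_d\sim d$,

$$c\ge(1-o(1))\,\kappa_d\log(d/\delta)\quad\text{uniformly in }\delta\le\tfrac12.\tag{2.3}$$

Table 2.1 gives some values of $\kappa_d$. Under normality the corresponding coefficient of $\log(1/\delta)$ is 2 in every fixed dimension. Table 2.2 shows what (2.1) and (1.5) give at conventional levels.

TABLE 2.1. *The constants $\kappa_d$*

| $d$ | 1 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
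| $\kappa_d$ | 2.718 | 4.311 | 5.764 | 8.48 | 14.79 | 114.5 |

TABLE 2.2. *Bounds for $c^*(1,\delta)$*

| $\delta$ | .05 | .01 | .001 |
|---|---|---|---|
| $\chi^2_1$ quantile | 3.84 | 6.63 | 10.83 |
| Lower bound | 6 | 10 | 16 |
| Upper bound | 11.92 | 16.29 | 22.55 |

**(b) Rare values added to a symmetric population.** Consider the weighted quantile averages

$$\mu(F)=\int_0^1F^{-1}(t)\,dK(t).\tag{2.4}$$

Here $K$ is a distribution on $(0,1)$, symmetric about $\frac12$, and $F^{-1}(t)$ is the midpoint of the interval of $t$-quantiles. This class contains the trimmed expectations.

**THEOREM 3.** *For the measures* (2.4), *as $c\to\infty$,*

$$\liminf_{n\to\infty}\ \inf_K\ \sup_F\ P\big[T^2(\mu(F))>c\big]\ge\exp\Big\{-\frac{c}{2\sqrt e}-O(\log c)\Big\}.$$

**PROOF.** Let $r=c/(2\sqrt e)$. If $K$ gives positive mass to $[1-r/n,1)$, then $\mu\ne0$ in example (a), and the error probability is at least $(1-r/n)^n$.

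Otherwise let $F$ put masses $\frac12$, $\frac12-r/n$ and $r/n$ on $-1$, $1$ and $b\sqrt n$. Outside $[1-r/n,1)$ its quantiles are those of a symmetric distribution, so $\mu(F)=0$. As $n\to\infty$, $T^2(0)$ tends in law to $(Z+b\Pi_r)^2/(1+b^2\Pi_r)$, with $Z$ an independent standard normal variable. Take $j=\lceil c/2\rceil$ and $b=(c-j)^{-1/2}$. The limit exceeds $c$ when $\Pi_r=j$ and $Z>(c-j)^{1/2}$. This event has probability $\exp\{-r+c/4-c/4+O(\log c)\}$. ∎

Since $2\sqrt e\approx3.30>e$, an optimal parameter must lie outside the class (2.4).

## 3. Two classes of location parameters

**(A) A measure on the line.** Let $0<\alpha\le1/e$ and $m=e-1$, and put

$$g(u)=q(\min(u,1)),\qquad\omega(u)=(e^{g(u)}-1)/m.$$

The function $\omega$ is continuous and vanishes at 0. It increases strictly from $-1/m$ to 1 on $(-\infty,1]$ and equals 1 thereafter. With $\sup\emptyset=0$, define

$$\sigma(X)=\sup\{\sigma>0:E\omega(X/\sigma)>\alpha\},\qquad\Delta(\theta)=\sigma(X-\theta)-\sigma(\theta-X).\tag{3.1}$$

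By dominated convergence $\sigma(X)$ is finite, and $E\omega(X/\sigma(X))=\alpha$ when it is positive. The function $\Delta$ is nonincreasing. Let

$$\mu_\alpha(X)=\tfrac12\big[\inf\{\theta:\Delta(\theta)\le0\}+\sup\{\theta:\Delta(\theta)\ge0\}\big].\tag{3.2}$$

Thus $\mu_\alpha$ balances a right-hand scale against a left-hand one. It is a relative of the simultaneous M-functionals of location and scale of Huber (1964).

Suppose $P(X\ge\theta)\le\alpha$. Then $\sigma(X-\theta)=0$, while

$$\lim_{\sigma\to0}E\omega((\theta-X)/\sigma)\ge1-\alpha-\alpha/m>\alpha,$$

so that $\Delta(\theta)<0$. Together with the reflected statement, this shows that $\mu_\alpha$ is finite and lies between the $\alpha$- and $(1-\alpha)$-quantiles.

If $X$ increases stochastically, $\sigma(X-\theta)$ cannot decrease and $\sigma(\theta-X)$ cannot increase. This gives (i). Conditions (ii) and (iii) follow directly from (3.1) and (3.2).

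**(B) A parameter in $R^d$.** We use the location functional of the multivariate $t$ likelihood. The following result is due to Kent and Tyler (1991); for general distributions see Dudley, Sidenko and Wang (2009). Let $\nu>1$, and let $X$ have a distribution on $R^k$ under which each affine subspace of dimension $j<k$ has probability less than $(\nu+j)/(\nu+k)$. Then there are affine equivariant functionals $\theta$ and $\Sigma>0$ such that $Y=(\nu\Sigma)^{-1/2}(X-\theta)$ satisfies

$$E\frac{Y}{1+|Y|^2}=0,\qquad E\frac{YY'}{1+|Y|^2}=\frac{I_k}{\nu+k}.\tag{3.3}$$

To cover every $F$, let $0<\alpha<1/(d+1)$ and maximize $F(H)-\alpha\dim H$ over nonempty affine subspaces $H$. The supremum $s$ is at least $1-d\alpha>\alpha$. It is attained, because subspaces of probability at least $\alpha$ meet a fixed ball and $F(H)$ is upper semicontinuous on subspaces of given dimension.

Two maximizers cannot be disjoint, since their affine hull would then have value at least $2s-\alpha>s$. The dimension formula now shows that their intersection is a maximizer. Hence there is a smallest maximizer $H$. Let $k$ be its dimension.

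If $k=0$, let $\theta_\alpha(F)$ be the point $H$. Otherwise put $\nu=F(H)/\alpha-k>1$. By minimality, a subspace of $H$ of dimension $j<k$ has conditional probability less than $1-\alpha(k-j)/F(H)=(\nu+j)/(\nu+k)$. We let $\theta_\alpha(F)$ be the functional (3.3) of the conditional distribution on $H$. The construction is affine equivariant.

For $X\in H$, define $Y$ as above (with $Y=0$ if $k=0$), and put $W=1/(1+|Y|^2)$ and $J=0$. For $X\notin H$, put $Y=0$, $W=0$ and $J=1$. Then

$$EWY=0,\qquad EWYY'=\alpha I_k,\qquad EJ\le(d-k)\alpha.\tag{3.4}$$

In particular $1-W=W|Y|^2+J$ has expectation at most $d\alpha$.

## 4. Robustness

For $d\ge2$, no affine equivariant location functional is weakly continuous at all distributions (see Dudley (2006)). On the line, we now show that $\mu_\alpha$ has this property when $\alpha\le\frac15$.

Since $\omega$ is strictly increasing wherever it is less than 1,

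$$\theta<\theta'\ \text{ and }\ E\omega((X-\theta')/\sigma)=\alpha\quad\text{imply}\quad\sigma(X-\theta)>\sigma.\tag{4.1}$$

Suppose $\Delta$ vanished on an interval. Its two terms are monotone in opposite directions, so both would be constant there, and by (4.1) both would be zero. Letting $\sigma\to0$ in

$$E\omega((X-\theta)/\sigma)+E\omega((\theta-X)/\sigma)\le2\alpha$$

gives $(1-1/m)P(X\ne\theta)\le\frac25$. As $1-1/m>\frac25$, every point of the interval would be an atom, which is impossible. Hence $\Delta(\theta)<0$ for all $\theta>\mu_\alpha(X)$.

Now let $X^{(j)}\to X$ in law, and let $\mu_\alpha(X)<\theta<\theta'$. By (3.1), $\liminf\sigma(\theta'-X^{(j)})\ge\sigma(\theta-X)$. The numbers $\sigma(X^{(j)}-\theta')$ are bounded, by tightness, and any positive limit point satisfies the equation in (4.1). Therefore

$$\limsup\sigma(X^{(j)}-\theta')\le\sigma(X-\theta)<\sigma(\theta-X).$$

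It follows that $\mu_\alpha(X^{(j)})\le\theta'$ for large $j$. Reflection gives the opposite bound, and continuity follows.

## 5. Coverage

Throughout this section $r=n\alpha$.

### 5A. One dimension

The proof of (1.5) rests on two lemmas. The first allows a product to be maximized over a parameter at no cost in Markov's inequality. Ming, Ramdas, Shen, Wang and Waudby-Smith (2026) proved such an inequality for the linear family $1-\lambda+\lambda x$, and their result suggested this one.

**LEMMA 1.** *Let $f_1,\dots,f_N$ be nonnegative nondecreasing functions with $Ef_j(X)\le M$. Suppose that whenever $i<j$ and $f_j(x)>f_i(x)$, we have $f_j\ge f_i$ on $[x,\infty)$. Then for $a>0$,*

$$P\Big[\max_j\prod_{l=1}^nf_j(X_l)>a\Big]\le M^n/a.$$

**PROOF.** Put $G_j(x)=\max_{i\le j}\int_{(x,\infty)}f_i\,dF$. Let $Q_j$ be the measure on $[-\infty,\infty)$ with total mass $M$ and $Q_j(x,\infty)=G_j(x)$. These measures increase stochastically with $j$.

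Let $x<x'$, and let $i$ attain the maximum at $x'$. Either $f_i\ge f_j$ on $(x,x']$, or $f_j\ge f_i$ on $(x',\infty)$ and $j$ also attains the maximum. In both cases $G_j(x)-G_j(x')\ge\int_{(x,x']}f_j\,dF$. Thus $dQ_j\ge f_j\,dF$.

Let $A_j\subset R^n$ be the set on which one of the first $j$ products exceeds $a$, with $A_0=\emptyset$. These sets are increasing in each coordinate. Hence

$$aP(A_j\setminus A_{j-1})\le Q_j^n(A_j)-Q_j^n(A_{j-1})\le Q_j^n(A_j)-Q_{j-1}^n(A_{j-1}),$$

the last term being zero for $j=1$. Summing over $j$ gives the result. ∎

By monotone convergence, the lemma extends to families depending continuously on a real parameter. Now put

$$B(x)=1-\omega(-x),\qquad C(x)=\tfrac12\big(e^{g(x)}+e^{g(-x)}\big).$$

**LEMMA 2.** (a) *The ratio $B/C$ is nondecreasing on $(-\infty,0]$ and is at least 1 on $[0,\infty)$.*

(b) *Let $\lambda\ge1$ and $t=1/(1+m\lambda)$. Then $tC+(1-t)B$ is nondecreasing, and for all $x$,*

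$$e^{tg(\lambda x)}\le tC(x)+(1-t)B(x).\tag{5.1}$$

**PROOF.** For $y=|x|$ write $U=e^{g(y)}$, $V=e^{-2y-y^2}$ and $\psi=(U-V)/2$. We shall use

$$e^{2x-x^2}\le1+2x+x^2-\tfrac23x^3,\qquad|x|\le1.\tag{5.2}$$

This holds because the ratio of the right side to the left equals 1 at the origin and has derivative $\frac23x^3(5-2x)e^{x^2-2x}$.

(a) For $x\le-1$, $B=0$. For $-1\le x\le0$, $B/C$ is proportional to $(e-U)/(U+V)$. Its derivative in $y$ has the sign of

$$(e-U)|V'|-U'(e+V)\le2e(1-y)^2-2e(1-y)\le0.$$

For $x\ge0$, $B=(e-V)/m$. The concave function $B-1-x^2$ is nonnegative at $0$ and at $\frac23$, and $C\le1+x^2$ on $[0,\frac23]$ by (5.2). For $x\ge\frac23$ we have $V<\frac15$, and then $C\le(e+V)/2\le B$.

(b) The right side of (5.1) equals $t[\frac12e^{g(x)}-(\lambda-\frac12)e^{g(-x)}+\lambda e]$, which is nondecreasing.

*The case $x\ge0$.* Put $w=\lambda x$ and $s=1/\lambda$, so that $t=s/(s+m)\le1/e$. The left side is constant for $w\ge1$, so we may assume $w\le1$. The claim is

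$$(e^{tq(w)}-1)/t\le\psi+(\lambda-1)(1-V).\tag{5.3}$$

Comparison of the power series of $\sinh2y$ and $(2y-\frac34y^3)e^{y^2}$ gives $\psi=e^{-y^2}\sinh2y\ge2y-\frac34y^3$. With (5.2), the right side of (5.3) is therefore at least $2w-s(1-s)w^2-\frac34s^2w^3$. The left side is at most $q(w)+.57\,tq(w)^2$. It suffices to show that

$$s(1-s)+\tfrac34s^2w+.57\,t(2-w)^2\le1.$$

This expression is convex in $w$. At $w=1$ it is at most $\frac34+.57/e<1$. At $w=0$ it is at most $.25+2.28(.32)<1$ if $s\le\frac45$, and at most $.16+2.28/e<1$ if $s\ge\frac45$.

*The case $x\le0$.* Put $\beta=\lambda-1$. The right side of (5.1) is $t[e-\psi+\beta(e-U)]$, and both sides equal 1 at $y=0$. Comparing logarithmic derivatives, we need only show that

$$(1+\beta)(1+y+\beta y)[e-\psi+\beta(e-U)]-\tfrac12(e+m\beta)(\psi'+\beta U')\ge0.$$

This is a cubic in $\beta$ with coefficients

$$\begin{aligned}a_0&=(1+y)(e-\psi)-\tfrac12e\psi',\\ a_1&=(1+2y)(e-\psi)+(1+y)(e-U)-\tfrac12m\psi'-\tfrac12eU',\\ a_2&=y(e-\psi)+(1+2y)(e-U)-\tfrac12mU',\\ a_3&=y(e-U)\ge0.\end{aligned}$$

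Here $\frac12U'=(1-y)_+U$ and $\psi'=(1-y)_+U+(1+y)V$. We check $a_0,a_1,a_2\ge0$ on three ranges.

For $y\le\frac12$,

$$\tfrac12\psi'=e^{-y^2}(\cosh2y-y\sinh2y)\le e^{-y^2}(1-\tfrac23y^4)\le1-y^2,$$

and so $\psi\le2y-\frac23y^3$. Substituting these bounds, and (5.2) for $U$, gives

$$a_0\ge(e-2)y(1+y),\quad a_1\ge y(.43-2.57y+4.86y^2),\quad a_2\ge y(2.43-5.29y+1.53y^2).$$

The quadratic in $a_1$ has no real root. The one in $a_2$ decreases on $[0,\frac12]$ and is positive at $\frac12$.

For $\frac12\le y\le1$, put $z=1-y$. Then $e\ge U(1+z^2)$ and $0\le V\le.14U$, whence

$$\begin{aligned}a_0/U&\ge.56-1.36z+1.5z^2,\\ a_1/U&\ge1.45-4.58z+5z^2-3z^3,\\ a_2/U&\ge.5-2.22z+4z^2-3z^3.\end{aligned}$$

The quadratic has no real root. Both cubics are decreasing and are positive at $z=\frac12$.

For $y>1$ we have $U=e$, so $a_1\ge a_0=\frac12(1+y)(e-mV)>0$ and $a_2>0$. ∎

**PROOF OF THEOREM 2.** By Sections 3 and 4, only (1.5) remains. Here $c=er$. We show that if $\Delta(\theta)\le0$, then

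$$P\Big[\sup_{\lambda>0}\sum g(\lambda(X_i-\theta))>c\Big]\le2e^{-r}.\tag{5.4}$$

Take $\theta=0$. The functions $e^{g(\lambda x)}$ increase with $\lambda$ for $x\ge0$ and decrease for $x\le0$, so Lemma 1 applies to them. If $\sigma(X)=0$, all their expectations are at most $1+m\alpha$. The probability in (5.4) is then at most $(1+m\alpha)^ne^{-c}\le e^{-r}$.

Otherwise rescale so that $\sigma(X)\le\sigma(-X)=1$. The same argument shows that the range $\lambda\le1$ contributes at most $e^{-r}$. Moreover $EB(X)=1-\alpha$ and $EC(X)\le1+m\alpha$. For $\lambda\ge1$ and $t=1/(1+m\lambda)$, let

$$f_\lambda=e^{-te\alpha}[tC+(1-t)B].$$

Then $Ef_\lambda(X)\le\exp\{-te\alpha+tm\alpha-(1-t)\alpha\}=e^{-\alpha}$.

For $\lambda<\lambda'$, the ratio $f_{\lambda'}/f_\lambda$ is an increasing function of $B/C$ and exceeds 1 when $B/C\ge1$. By Lemma 2, this family therefore satisfies the conditions of Lemma 1. By (5.1), $\sum g(\lambda X_i)>c$ implies $\prod f_\lambda(X_i)>1$. So the range $\lambda\ge1$ also contributes at most $e^{-r}$, and (5.4) is proved.

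Every $\theta>\mu_\alpha$ has $\Delta(\theta)\le0$. Letting $\theta\downarrow\mu_\alpha$ gives (5.4) at $\mu_\alpha$, since the inequality defining the event is strict. Applying this to $X$ and to $-X$, and using $q\le g$ in (1.1), we obtain (1.5). ∎

### 5B. Fixed dimension

Write $\kappa=\kappa_d$ and $\tau=\log(\kappa/d)$. Equation (1.2) is equivalent to

$$\kappa=\min_{t>0}\frac{1+d(e^t-1)}{t},\quad\text{with the minimum attained at }t=\tau.\tag{5.5}$$

From (1.2) we also have $\kappa_d>d+1$ and $\kappa_2>4.3$, and $\tau<.77$ for $d\ge2$. Since $0\le1-W\le1$, (3.4) and (5.5) give

$$P\Big[\sum(1-W_i)>\kappa r\Big]\le\exp\{dr(e^\tau-1)-\tau\kappa r\}=e^{-r}.\tag{5.6}$$

**THEOREM 4.** *For each $d\ge2$ there is a constant $C_d$ such that, for every $F$, every $r\ge2$ and every $n>\kappa_dr$,*

$$P\big[T^2(\theta_{r/n}(F))>\kappa_dr\big]\le C_d\,r^{C_d}e^{-r}.$$

The next lemma shows that no distribution is worse, in the exponent, than example (a).

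**LEMMA 3.** *Let $d\ge2$. For each $\lambda\ge0$ there are $0<t\le\tau$ and $0<G\le e$, with $t\lambda\le2$, such that*

$$(1+y^2)e^{tq(\lambda y)}\le1+2t\lambda y+Gy^2\quad\text{for all }y,\tag{5.7}$$

$$G+(d-1)(e^t-1)\le\kappa t.\tag{5.8}$$

**PROOF.** Put $L=\lambda^2$ and $u=\lambda y$. For $L>0$, (5.7) reads

$$(L+u^2)e^{tq(u)}\le L(1+2tu)+Gu^2.\tag{5.9}$$

In both cases below $Lt\le1.55$, so $t\lambda\le2$.

*Case 1: $L\tau\le1.55$.* Take $t=\tau$ and $G=e^\tau$. Then (5.8) is an equality, and (5.7) is clear for $L=0$. Let $w_s=\tau(1-su)^2$. Taylor's formula gives

$$e^{\tau q(u)}-1-2\tau u=\tau e^\tau u^2R,\qquad R=\int_0^12(1-s)(2w_s-1)e^{-w_s}\,ds.$$

Since $e^\tau-e^{\tau q(u)}=e^\tau(1-e^{-w_1})$, it suffices to prove that $1.55R\le1-e^{-w_1}$. Put $z=1-u$.

If $|z|\ge1$, then $w_s\le w_1$. The inequality $e^w\ge3.1w-.55$ gives

$$1.55(2w_s-1)e^{-w_s}\le1-e^{-w_s}\le1-e^{-w_1},$$

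and the claim follows by integration.

If $|z|\le1$, use $(2w-1)e^{-w}\le(2w-1)e^{-1/2}$ and $1/\tau>1.29$ to get

$$R\le e^{-1/2}\big[\tau(1+\tfrac23z+\tfrac13z^2)-1\big]\le\tau e^{-1/2}(\tfrac23z+\tfrac13z^2-.29)\le\tfrac{11}{15}\tau e^{-1/2}z^2.$$

The last step holds because $.4z^2-\frac23z+.29$ has no real root. Thus $1.55R\le.69w_1$, and $.69w_1\le1-e^{-w_1}$ because $w_1\le.77$.

*Case 2: $L\tau>1.55$.* Here $L>2$. Take

$$\rho=3.1,\qquad t=\frac{\rho}{2(\rho+L)},\qquad G=\rho t.$$

Then $t<\tau$ and $t<.31$. The function $\phi(t)=(e^t-1)/t$ is increasing, and $\phi(.31)<1.2$. By (5.5),

$$\kappa-(d-1)\phi(t)=\frac{e^\tau}{\tau}+(d-1)[\phi(\tau)-\phi(t)]\ge\frac{2e^\tau-1}{\tau}-\phi(t)\ge\kappa_2-1.2>\rho.$$

This proves (5.8).

Let $Q$ be the right side of (5.9). Put $p=t(2-u)$ and $h=p(1-p)\le\frac14$, so that $tq(u)=up$. Direct expansion gives

$$Q=(L+2\rho)(1-p)^2+Lp^2,\qquad Q(1-up)=L+u^2+u^2(\tfrac12\rho-1-\rho h).$$

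Since $up\le t<.31$, we have $e^{-up}\ge1-up+.44u^2p^2$. Also $p^2Q\ge8.2h^2$. Therefore

$$Qe^{-up}-L-u^2\ge u^2(.55-3.1h+3.6h^2)=u^2(1-4h)(.55-.9h)\ge0,$$

which is (5.9). ∎

**PROOF OF THEOREM 4.** Since $\alpha=r/n<1/(d+1)$, the point $\theta=\theta_\alpha(F)$ is defined. Regard $\xi=(WY,WYY',J)$ as a vector of dimension at most $d^2+d+1$. It satisfies $|\xi|^2=1-W$. Below, $K_1,K_2,\dots$ are constants depending only on $d$.

Fix $v$ and suppose $k\ge1$. On $H$ we have $v'(X-\theta)=\lambda Y_1$, where $\lambda\ge0$ and $Y_1$ is the component of $Y$ along a unit vector determined by $v$. Let $Y_\perp$ be the orthogonal part. By (5.7) and $q\le1$,

$$e^{tq(v'(X-\theta))}\le1+W\big[2t\lambda Y_1+(G-1)Y_1^2+(e^t-1)|Y_\perp|^2\big]+(e^t-1)J.$$

The right side has the form $1+a'\xi$ with $|a|\le K_1$. By (3.4) and (5.8),

$$a'E\xi\le\alpha[G-1+(d-1)(e^t-1)]\le\alpha(\kappa t-1).$$

For $k=0$, the bounds $e^{tq}\le1+a'\xi$ and $a'E\xi\le\alpha(\kappa t-1)$ hold with $t=\tau$ and $a'\xi=(e^\tau-1)J$.

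Let $\mathcal A$ be the convex set of those $a$ with $|a|\le K_1$ for which $1+a'\xi\ge0$ identically. Put

$$\Lambda(a)=\sum\log(1+a'\xi_i)-na'E\xi.$$

By (1.1) and the preceding bounds, $T^2(\theta)>\kappa r$ implies that

$$\Lambda(a)>t\kappa r-r(\kappa t-1)=r\quad\text{for some }a\in\mathcal A.$$

As $\Lambda$ is concave and $\Lambda(0)=0$, it then exceeds $r-1$ somewhere on $(1-1/r)\mathcal A$. On this smaller set $1+a'\xi\ge1/r$, so

$$|\nabla\Lambda(a)|=\Big|\sum(\xi_i-E\xi)-\sum\frac{(a'\xi_i)\,\xi_i}{1+a'\xi_i}\Big|\le\Big|\sum(\xi_i-E\xi)\Big|+K_1r\sum(1-W_i).$$

We have $|\xi|\le1$ and $nE|\xi|^2\le dr$. Bernstein's inequality in each coordinate and (5.6) show that the last bound is at most $K_2r^2$, except with probability $K_3e^{-r}$.

Choose a fixed net in $(1-1/r)\mathcal A$ of mesh $1/(K_2r^2)$, with at most $K_4r^{K_4}$ points. Outside the exceptional event, $T^2(\theta)>\kappa r$ forces $\Lambda>r-2$ at a point of the net. For each fixed $a$ this has probability at most $e^{2-r}$, because $Ee^{\Lambda(a)}\le1$. Summing over the net completes the proof. ∎

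### 5C. Large dimension

When $d$ grows, the net is too costly. The following bound replaces it.

**THEOREM 5.** *Let $r>0$, $n>(d+1)r$ and $0<\eta<1$. For every $F$ on $R^d$,*

$$P\Big[T(\theta_{r/n}(F))>\sqrt{\kappa_dr}+\frac{2\sqrt d+3\sqrt r}{\sqrt\eta}\Big]\le2e^{-r}+d\,e^{-r(1-\eta+\eta\log\eta)}.\tag{5.10}$$

**PROOF.** Put $A=\sum W_iY_iY_i'$ and $b=\sum W_iY_i$. In the first form of (1.1), split each term of the numerator with weights $1-W_i$ and $W_i$. The Cauchy–Schwarz inequality gives

$$T(\theta_\alpha)\le\Big[\sum(1-W_i)\Big]^{1/2}+\frac{|b|}{\lambda_{\min}(A)^{1/2}},$$

the second term being absent when $k=0$. The first term is controlled by (5.6).

The matrix $A$ is a sum of independent positive semidefinite matrices of norm at most 1, with $EA=rI_k$. For such a sum, the matrix Chernoff inequality (Tropp (2012), Theorem 1.1) states that

$$P[\lambda_{\min}(A)\le\eta r]\le k\,e^{-r(1-\eta+\eta\log\eta)}.$$

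Finally, $Z=|b|$ is a supremum, over unit vectors, of sums of i.i.d. centered terms bounded by 1, each sum having variance at most $r$. For such a supremum, the inequality of Bousquet (2002) states that

$$P\big[Z>EZ+\{2x(r+2EZ)\}^{1/2}+x/3\big]\le e^{-x}.$$

Take $x=r$ and use $EZ\le\sqrt{dr}$. Then $Z\le2\sqrt{dr}+3r$ except with probability $e^{-r}$, and (5.10) follows. ∎

**PROOF OF THEOREM 1.** The lower bounds are (2.2) and (2.3). For the upper bounds only $n>c$ need be considered.

For $d=1$, Theorem 2 gives $c^*\le e\log(4/\delta)$. For fixed $d\ge2$, apply Theorem 4 with $r=\log(1/\delta)+(C_d+1)\log\log(1/\delta)$. This proves (1.4).

For $d\to\infty$, fix $\varepsilon>0$. Choose $\eta$ with $1-\eta+\eta\log\eta\ge1/(1+\varepsilon)$, and put $r=(1+\varepsilon)\log(3d/\delta)$. The right side of (5.10) is then at most $\delta$. Let $c$ be the square of the threshold in (5.10). Then $n>c$ implies $n>(d+1)r$, and $c=(1+o(1))\kappa_dr$ uniformly in $\delta$. Since $\varepsilon$ is arbitrary, (1.3) holds as $d\to\infty$.

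Any sequence with $d/\delta\to\infty$ has a subsequence along which $d$ is constant or tends to infinity. So (1.3) holds in general. ∎

## 6. Conclusion

Once the location parameter may be chosen, as Bickel and Lehmann proposed, the regions of Student and Hotelling become confidence sets under every i.i.d. model. The critical value needed is asymptotically $\kappa_d\log(d/\delta)$, and to that order the least favorable populations consist of one common value and $d$ rare ones. On the line, at high confidence, the normal-theory constant 2 becomes $e$. It is attained by a measure of location of M type, weakly continuous once $n$ is moderately large, and by no weighted quantile average. In high dimension at a fixed level, the normal-theory value $d$ becomes $d\log d$.

The exact value of $c^*(d,\delta)$ for given $d$ and $\delta$ remains open. For the 95% interval on the line, our bounds place the large-sample multiplier of the standard error between 2.44 and 3.46.

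## REFERENCES

BAHADUR, R. R. and SAVAGE, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27** 1115–1122.

BERTAIL, P., GAUTHERAT, E. and HARARI-KERMADEC, H. (2008). Exponential bounds for multivariate self-normalized sums. *Electron. Comm. Probab.* **13** 628–640.

BICKEL, P. J. and LEHMANN, E. L. (1975). Descriptive statistics for nonparametric models II. Location. *Ann. Statist.* **3** 1045–1069.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

DERUMIGNY, A., GIRARD, L. and GUYONVARCH, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

DUDLEY, R. M. (2006). Some facts about functionals of location and scatter. arXiv:math/0612709.

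DUDLEY, R. M., SIDENKO, S. and WANG, Z. (2009). Differentiability of $t$-functionals of location and scatter. *Ann. Statist.* **37** 939–960.

EATON, M. L. and EFRON, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65** 702–711.

EFRON, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

HAMMOUDA, I., MINSKER, S. and NDAOUD, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

JING, B.-Y., SHAO, Q.-M. and WANG, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31** 2167–2215.

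KENT, J. T. and TYLER, D. E. (1991). Redescending M-estimates of multivariate location and scatter. *Ann. Statist.* **19** 2102–2119.

MING, J., RAMDAS, A., SHEN, Y., WANG, R. and WAUDBY-SMITH, I. (2026). Combining e-values using demi-supermartingales. arXiv:2603.10329.

PINELIS, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368.

PINELIS, I. (2006). Student's $t$-test without symmetry conditions. arXiv:math/0606160.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

WANG, S. and ZHOU, W. (2026). Hotelling's $T^2$ and the generalized domain of attraction of the normal law. arXiv:2611.14977.
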